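# A Short Proof for Robust Empirical Risk Minimization with Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharjee, Hopkins, Kumar, Yu and Chaudhuri showed that minimizing the empirical robust loss over slightly enlarged perturbation sets tolerantly learns every regular class of VC dimension $v$ over $\mathbb{R}^d$. Their bound is $O\big(vd\,\epsilon^{-2}\log\frac{dD}{\epsilon\gamma\delta}\big)$ samples, for tolerance $\gamma$ and perturbation sets of diameter $D$. Both their proof and the shorter one of Raman, Subedi and Tewari bound the VC dimension of an auxiliary loss class and then invoke a uniform convergence theorem. We give a one-page proof that does neither, and whose only outside ingredient is Sauer's lemma. It rests on a random polynomial whose non-constant terms have mean zero by symmetry, but whose conditional mean is exponentially large whenever the learner fails. The proof gives explicit constants and covers all admissible enlargement radii at once.

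## 1 Introduction

A robust classifier must give the right label on a whole region $U_x$ of perturbations of each test point $x$. The obvious way to look for one is *robust empirical risk minimization* (RERM): choose a hypothesis that errs on as few training regions as possible. Finite VC dimension does not make this work, for RERM or for any other proper learner (Montasser et al., 2019).

Bhattacharjee et al. (2023) recovered a guarantee under two conditions. The learner is *tolerant*, so it competes only with the best loss over regions enlarged by $\gamma$. The class is *regular*, so for some $\alpha>0$, each hypothesis is constant on a ball of radius $\alpha$ containing any given point. Their algorithm, $TolRERM$, runs RERM after enlarging the regions by a random radius.

**Theorem 1 (Tolerant RERM for Regular Classes; Bhattacharjee et al., 2023).** *If $\mathcal H$ is a regular class of VC dimension $v$ over $\mathbb R^d$ and every region $U_x$ has diameter at most $D$, then $TolRERM$ is a tolerant PAC learner for $(\mathcal H,U)$ with sample complexity*
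$$m(\epsilon,\delta,\gamma)=O\left(\frac{vd\log\frac{dD}{\epsilon\gamma\delta}}{\epsilon^2}\right).$$

We prove an explicit bound valid for all values of the parameters (Theorem 8). Section 5.2 derives Theorem 1 from it and spells out the conventions behind the $O(\cdot)$.

*How much learning theory does this result need?* The simplest earlier argument we know is that of Raman et al. (2023, Section 5.3). It has four steps:

1. Replace each enlarged region by a finite subset, whose loss lies between the original and enlarged losses.
2. Bound the VC dimension $w$ of the resulting loss class, which rests on Sauer's lemma.
3. Apply a uniform convergence theorem to that class.
4. Combine this with a separate concentration bound for the best hypothesis.

Most of the work is inside the third step. The classical uniform convergence theorem asks for order $w\log(1/\epsilon)/\epsilon^2$ samples, which is one logarithm too many for Theorem 1. This route therefore needs the log-free version, whose standard proof uses metric entropy bounds and chaining.

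We keep the first step and Sauer's lemma, and replace the rest by an identity. Draw a second sample, and let $A$ be the set of vectors of coordinatewise differences in excess loss between the two samples. Then, for every real $t$,
$$\mathbb E\sum_{a\in A}\prod_{i=1}^n(1+ta_i)=\mathbb E|A|.$$
The reason is that exchanging one pair of examples flips the sign of any given non-constant term. Sauer's lemma bounds the right side. A sample on which the learner fails makes the conditional mean of the sum at least $e^{n\epsilon^2/16}$, so such samples are rare.

The argument uses no robust VC dimension, uniform convergence theorem, chaining, or Hoeffding inequality. It is given in full in Section 5.3.

## 2 Related Work

Tolerant learning is due to Ashtiani et al. (2023), and regularity appears as pseudo-robustness in Awasthi et al. (2021). The original proof of Theorem 1 introduced the finite intermediate regions. It also needed a lemma showing that the optimal empirical loss is stable near a random radius. Raman et al. (2023) removed that lemma through their "sandwich uniform convergence", so the observation that a fixed radius suffices is theirs. For the VC dimension of the loss class of finite regions, see also Attias et al. (2022). We take the idea of using one global grid from Ashtiani et al. (2025), who use it in an improper learner.

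Montasser (2026) and Hanneke and Shaeiri (2026) recently showed that votes over many RERM calls learn every VC class with sample complexity linear in $v$, without tolerance. The realizable proof of the latter also counts directly with Sauer's lemma. These results concern improper learners and do not give Theorem 1, which is about a single RERM call.

Our probabilistic step has several ancestors. Drawing a second sample and exchanging examples goes back to Vapnik and Chervonenkis (1971). Catoni (2004) combines such exchanges with exponential moments of loss differences. Products of linear factors, and the estimate $1+u\ge e^{u-u^2}$, are familiar from prediction with experts (Cesa-Bianchi et al., 2007) and from betting arguments (Waudby-Smith and Ramdas, 2024).

One could also avoid chaining by inserting our count of labelings into the growth-function inequality of Vapnik and Chervonenkis. That inequality in turn needs a symmetrization lemma, a tail bound for random exchanges, and a union bound. Our contribution is to do the work of all three with the identity above. We know of no earlier proof organized this way.

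## 3 Preliminaries

Throughout, $\mathcal H$ is a class of functions $\mathbb R^d\to\{\pm1\}$ of VC dimension $v\ge1$. The family $U=\{U_x\subseteq\mathbb R^d : x\in\mathbb R^d\}$ consists of regions of Euclidean diameter at most $D$. We write $B(c,r)$ for a closed Euclidean ball and $z=(x,y)$ for a labeled point. As is customary, the functions and events that appear are assumed measurable.

**Definition 2.** The **robust loss** $\ell_U(h,(x,y))$ is $1$ if $h(u)\ne y$ for some $u\in U_x$, and $0$ otherwise. Its mean under a distribution $\mathcal D$ is $\ell_U(h,\mathcal D)$, and its average over a sample $S$ is $\ell_U(h,S)$.

Enlarging the regions can only increase this loss. The following is the one result we use without proof.

**Lemma 3 (Sauer, 1972; Shelah, 1972).** *A class of binary functions of VC dimension at most $v$ induces at most $\sum_{j\le v}\binom Mj$ labelings on any $M$ points.*

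By the binomial theorem, for every $\theta\in(0,1]$,
$$\sum_{j\le v}\binom Mj\le\theta^{-v}(1+\theta)^M\le\theta^{-v}e^{\theta M}.\tag{1}$$

## 4 Tolerant PAC Learning

For $r>0$, let $U^r_x$ be the set of points at distance at most $r$ from $U_x$, and let $U^r$ be the family of these sets.

**Definition 4.** A learner is a **tolerant PAC learner** for $(\mathcal H,U)$ with sample complexity $m(\epsilon,\delta,\gamma)$ if the following holds for all $\epsilon,\delta\in(0,1)$, all $\gamma>0$ and all distributions $\mathcal D$. Given $n\ge m(\epsilon,\delta,\gamma)$ independent examples from $\mathcal D$, with probability at least $1-\delta$ its output $\hat h$ satisfies
$$\ell_U(\hat h,\mathcal D)\le\inf_{h\in\mathcal H}\ell_{U^\gamma}(h,\mathcal D)+\epsilon.\tag{2}$$

**Definition 5.** A **tolerant RERM oracle** takes a sample $S$ and a radius $r$, and returns a hypothesis $\mathcal O_{U,\mathcal H}(S,r)\in\mathcal H$ minimizing $\ell_{U^r}(\cdot,S)$. Ties are broken arbitrarily.

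## 5 Tolerant PAC Learning for Regular Hypothesis Classes

### 5.1 Regular hypothesis classes

**Definition 6.** The class $\mathcal H$ is **$\alpha$-regular** if, for each $h\in\mathcal H$, every point of $\mathbb R^d$ lies in a closed ball of radius $\alpha$ on which $h$ is constant. It is **regular** if this holds for some $\alpha>0$.

Shrinking the ball towards the point shows that an $\alpha$-regular class is $\rho$-regular for all $0<\rho\le\alpha$.

The parameter $\alpha$ is not displayed in Theorem 1, but any fully explicit bound must involve it. The next proposition records this. It is proved in Appendix A and plays no part in the proof of the upper bound.

**Proposition 7.** *Let $d=v=D=\gamma=1$, $\epsilon=1/8$ and $\delta=1/4$. For every integer $m\ge1$ there are regions $U$ and an $\alpha$-regular class, with $\alpha=8^{-m}/4$, on which every proper learner has tolerant sample complexity greater than $m$.*

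### 5.2 The algorithm

We analyze the algorithm of Bhattacharjee et al. (2023) unchanged.

> **Algorithm 1 ($TolRERM$).** Draw $r$ uniformly from $[\epsilon\delta\gamma/7,\gamma]$, draw $S\sim\mathcal D^n$, and return $\mathcal O_{U,\mathcal H}(S,r)$.

Here is the explicit form of Theorem 1.

**Theorem 8.** *Let $\mathcal H$ be $\alpha$-regular, let $\epsilon,\delta\in(0,1)$, and let $0<\rho\le\min\{\alpha,\gamma/2\}$. Put $k=\big(\sqrt d\,(3+D/\rho)\big)^d$ and suppose that*
$$n\ge\frac{32}{\epsilon^2}\left(v\ln\frac{64k}{\epsilon^2}+\ln\frac1\delta\right).\tag{3}$$
*Then for every $\mathcal D$, with probability at least $1-\delta$ over $S\sim\mathcal D^n$, inequality (2) holds for every $r\in[2\rho,\gamma]$ and every minimizer $\hat h\in\mathcal H$ of $\ell_{U^r}(\cdot,S)$.*

To obtain Theorem 1, take $\rho=\min\{\alpha,\epsilon\delta\gamma/14\}$. Every radius that $TolRERM$ can draw then lies in $[2\rho,\gamma]$, so (3) bounds its sample complexity.

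It remains to write (3) in $O(\cdot)$ form. That form presumes $\epsilon,\delta\le1/2$ and $D\ge\gamma$, since its logarithm becomes negative as $D\to0$. (The original proof likewise treats $D+2r$ as $O(D)$. For smaller regions, use $\gamma$ as the diameter bound.) Then $Q=dD/(\epsilon\gamma\delta)$ is at least each of $4d$, $1/\epsilon$ and $1/\delta$, and there are two cases.

- If $\alpha\ge\epsilon\delta\gamma/14$, then $k\le(15Q)^d$, and (3) is $O(vd\,\epsilon^{-2}\log Q)$ with an absolute constant. This includes the case $\alpha\ge\gamma$, which the covering lemma of the original proof assumes.
- For any other $\alpha>0$, we have $k\le\big(15Q(1+D/\alpha)\big)^d$. This adds to $\log Q$ the term $\log(1+D/\alpha)$, a constant for the given class and regions. By Proposition 7, some such dependence is unavoidable.

The same proof gives a faster rate when the benchmark loss is zero (Appendix B).

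**Corollary 9.** *If $\ell_{U^\gamma}(h^*,\mathcal D)=0$ for some $h^*\in\mathcal H$, then the conclusion of Theorem 8 holds for $\mathcal D$ once $n\ge\frac8\epsilon\big(v\ln\frac{16k}\epsilon+\ln\frac1\delta\big)$.*

**Without regularity.** Bhattacharjee et al. also treat arbitrary classes. Let $v_{\rm ball}$ be the supremum over $s>0$ of the VC dimension of the functions $z\mapsto\ell_{B_s}(h,z)$, $h\in\mathcal H$, where $B_s$ is the family of regions $B(x,s)$. Our proof covers this result too (Appendix B).

**Theorem 10.** *For any class $\mathcal H$ and any $0<\rho\le\gamma/2$, Theorem 8 holds with $v_{\rm ball}$ in place of $v$.*

### 5.3 Proof of Theorem 8

We first check that a grid detects every robust mistake. Let
$$G=\tfrac{2\rho}{\sqrt d}\,\mathbb Z^d,\qquad V_x=G\cap U_x^{2\rho}.$$
Rounding coordinates shows that every point of $\mathbb R^d$ is within distance $\rho$ of a point of $G$.

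**Lemma 11.** *For all $h\in\mathcal H$ and $z=(x,y)$, we have $|V_x|\le k$ and $\ell_U(h,z)\le\ell_V(h,z)$.*

*Proof.* The set $V_x$ has diameter at most $D+4\rho$. So each coordinate takes at most $1+\sqrt d\,(D+4\rho)/(2\rho)\le\sqrt d\,(3+D/\rho)$ values on it.

If $h(u)\ne y$ for some $u\in U_x$, then by regularity $h\neq y$ on a closed ball of radius $\rho$ containing $u$. This ball lies in $U_x^{2\rho}$ and contains a point of $G$. $\square$

Next comes the identity.

**Lemma 12.** *Let $z_1,\dots,z_n,z_1',\dots,z_n'$ be i.i.d., and let $\mathcal F$ be a family of $\{-1,0,1\}$-valued functions. Define the finite set*
$$A=\Big\{\big(f(z_i')-f(z_i)\big)_{i=1}^n: f\in\mathcal F\Big\}.$$
*For any real $t$, the random variable $W=\sum_{a\in A}\prod_{i=1}^n(1+ta_i)$ satisfies $\mathbb EW=\mathbb E|A|$.*

*Proof.* Expanding the products gives
$$W=\sum_{I\subseteq\{1,\dots,n\}}t^{|I|}\sum_{a\in A}\prod_{i\in I}a_i.$$
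The term $I=\emptyset$ equals $|A|$. For any other $I$, pick $j\in I$. Exchanging $z_j$ and $z'_j$ negates the $j$th coordinate of every vector in $A$, and so negates the term of $I$. The exchange preserves the joint distribution, so this term has mean zero. $\square$

*Proof of Theorem 8.* Fix $h^*\in\mathcal H$. Call $S=(z_1,\dots,z_n)$ *bad* if, for some $r\in[2\rho,\gamma]$, some minimizer $h$ of $\ell_{U^r}(\cdot,S)$ has $\ell_U(h,\mathcal D)>\ell_{U^\gamma}(h^*,\mathcal D)+\epsilon$. It suffices to show that $\Pr[S\text{ is bad}]\le\delta$, since we may take $h^*$ to attain the infimum in (2). (If it is not attained, let the loss of $h^*$ decrease to it. The bad events then increase to the failure event.)

Apply Lemma 12, with $t=\epsilon/8$, to the functions
$$f_h(z)=\ell_V(h,z)-\ell_{U^\gamma}(h^*,z),\qquad h\in\mathcal H.$$
Since $|a_i|\le2$, every summand of $W$ is nonnegative.

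*The mean of $W$ is small.* The vector that $h$ contributes to $A$ is determined by the labels $h$ gives to the sets $V_x$ of the $2n$ examples. These sets hold at most $2nk$ points in total. Lemma 3 and (1), with $\theta=\epsilon^2/(64k)$, give
$$\mathbb EW=\mathbb E|A|\le(64k/\epsilon^2)^v\,e^{n\epsilon^2/32}.\tag{4}$$

*A bad sample makes $W$ large on average.* Fix a bad $S$, with its $r$ and $h$. By Lemma 11, $\mu:=\mathbb E_{z\sim\mathcal D}f_h(z)>\epsilon$. On the other hand $\sum_if_h(z_i)\le0$, because $V_x\subseteq U_x^r\subseteq U_x^\gamma$ gives
$$\ell_V(h,S)\le\ell_{U^r}(h,S)\le\ell_{U^r}(h^*,S)\le\ell_{U^\gamma}(h^*,S).$$
The numbers $u_i=t(\mu-f_h(z_i))$ therefore satisfy $\sum_iu_i\ge nt\epsilon$ and $|u_i|\le2t\le1/4$. Keep only the summand of $W$ that comes from $h$, and average over the independent $z_i'$. Since $1+u\ge e^{u-u^2}$ for $|u|\le1/2$,
$$\mathbb E[W\mid S]\ge\prod_{i=1}^n(1+u_i)\ge e^{nt\epsilon-4nt^2}=e^{n\epsilon^2/16}.\tag{5}$$

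As $W\ge0$, inequalities (4) and (5) give
$$\Pr[S\text{ is bad}]\le e^{-n\epsilon^2/16}\,\mathbb EW\le(64k/\epsilon^2)^v\,e^{-n\epsilon^2/32},$$
which is at most $\delta$ by (3). $\square$

## Appendix A. Proof of Proposition 7

We use the construction of Montasser et al. (2019), with points thickened to intervals. Ashtiani et al. (2025) prove a related tolerant lower bound for classes that need not be regular.

Let $U_x=[x,x+1]$, and let $x_i=10i$ for $1\le i\le3m$. Give each $m$-element set $T\subseteq\{1,\dots,3m\}$ a distinct index $j_T\in\{0,\dots,8^m-1\}$. Let $h_T$ equal $+1$ exactly on the intervals
$$x_i+8^{-m}\,[\,j_T,\ j_T+\tfrac12\,]\subseteq U_{x_i},\qquad i\in T.$$
These intervals have length $2\alpha$ and are at least $9$ apart, so the class $\{h_T\}$ is $\alpha$-regular. No point is labeled $+1$ by two hypotheses, so its VC dimension is $1$.

Let $\mathcal D_T$ be uniform on $\{(x_i,-1):i\notin T\}$. Then
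$$\ell_{U^1}(h_T,\mathcal D_T)=0,\qquad \ell_U(h_{T'},\mathcal D_T)=\frac{|T'\setminus T|}{2m}\le\frac12.$$

Choose $T$ uniformly, give a proper learner $m$ examples from $\mathcal D_T$, and call its output $h_{T'}$. Conditioned on the sample and the learner's randomness, $T$ is a uniform $m$-subset of the unseen indices, of which there are at least $2m$. Each element of $T'$ thus lies in $T$ with probability at most $1/2$, and the expected loss is at least $1/4$.

If $p$ is the probability that the loss exceeds $1/8$, then $1/4\le p/2+(1-p)/8$, so $p\ge1/3$. Hence for some fixed $T$ the learner violates (2) with probability at least $1/3>\delta$. $\square$

## Appendix B. Proofs of Corollary 9 and Theorem 10

*Proof of Corollary 9.* Run the proof of Theorem 8 with the given $h^*$, with $t=1/2$, and with $\theta=\epsilon/(16k)$. The summands of $W$ remain nonnegative, and (4) becomes $\mathbb EW\le(16k/\epsilon)^ve^{n\epsilon/8}$.

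Almost surely $h^*$ has zero $U^\gamma$-loss on $S$. For a bad $S$, the inequality $\sum_if_h(z_i)\le0$ then forces every $f_h(z_i)$ to be $0$. So (5) becomes $\mathbb E[W\mid S]\ge(1+\epsilon/2)^n\ge e^{n\epsilon/4}$. Therefore $\Pr[S\text{ is bad}]\le(16k/\epsilon)^ve^{-n\epsilon/8}\le\delta$. $\square$

*Proof of Theorem 10.* Following Bhattacharjee et al., we replace points by balls. Let $C_x$ be the set of $g\in G$ for which $B(g,\rho)$ meets $U_x$, and redefine $V_x=\bigcup_{g\in C_x}B(g,\rho)$. Then $U_x\subseteq V_x\subseteq U_x^{2\rho}$, which is all that the proof of (5) needs.

Since $C_x\subseteq G\cap U_x^{2\rho}$, the count in Lemma 11 gives $|C_x|\le k$. Moreover,
$$\ell_V(h,(x,y))=1\iff\ell_{B_\rho}(h,(g,y))=1\text{ for some }g\in C_x.$$
The vector that $h$ contributes to $A$ is thus determined by the values of $\ell_{B_\rho}(h,\cdot)$ on at most $2nk$ labeled points. Applying Lemma 3 to these functions gives (4) with $v_{\rm ball}$ in place of $v$, and the proof ends as before. $\square$
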